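# THE NUMBER OF WEAK MODELS WHICH MUST BE DRAWN IN ADVANCE TO SEPARATE UNIONS OF DISJOINT BOXES

Claude

*Autonomous unpublished manuscript*

Stochastic discrimination builds a classifier by drawing weak models, all at once, and combining them linearly. We will ask how many must be drawn if the law of the draw is fixed before the problem is seen and the two classes are to be separated without error. We consider problems in $\{0,1\}^n$ whose classes are unions of at most $n$ boxes, all pairwise disjoint. Even when the uniformity and enrichment hypotheses of the theory hold exactly, $2^{\Omega(n^{1/3})}$ draws are needed in the worst case, whatever subsets are used as weak models and however they are then selected and weighted. The exponent is optimal up to logarithmic factors. Razborov and Sherstov proved a bound of this order for a union of overlapping boxes against its complement. Our result shows that it survives when the boxes are disjoint and all points outside them are left unlabeled.

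*Key words and phrases.* Pattern recognition, stochastic discrimination, disjoint DNF, sign rank, threshold degree.

## 1. Introduction

Traditionally, a classifier is fitted in stages, each of which looks at the mistakes of the one before. Kleinberg [9] proposed a different procedure. One samples subsets of the feature space, called weak models, keeps those which meet certain conditions, and averages. Any subset is allowed, and the sampling can be done entirely in parallel.

His theory shows that this succeeds when the sampled collection is *enriched* (its members cover the two classes at different rates) and *uniform* (they cover the points of each class equally often). The number of models needed is then polynomial in the reciprocal of the enrichment.

This leaves a gap. The good collection depends on the problem, while a generator of weak models is written before the problem arrives. One might hope that some well designed generator, followed by a filter, would reach an adequate collection whenever a simple one exists.

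In what follows we will show that no generator does so, if by "adequate" we mean that the classes are separated exactly. The problems which defeat it are very simple. A *box* in $\{0,1\}^n$ is a set obtained by fixing some of the coordinates. Each of our two classes is a union of $m$ boxes, and the $2m$ boxes are pairwise disjoint and of equal size. The boxes of the first class then form an exactly uniform collection of enrichment degree $1/m$.

Suppose that $t$ weak models are drawn according to any law which does not depend on the problem. We will prove (Theorem 1) that, for $n\ge 2^{18}$, there is such a problem with $m\le n$ for which the probability that *some* linear combination of the drawn models separates the classes is at most

$$t^2\,4^{-\lfloor n^{1/3}/64\rfloor}.$$

Here $t$ counts all candidates, including rejected ones, and the combination may be chosen with full knowledge of the classes. In terms of the number of boxes, $2^{\Omega(\sqrt m)}$ draws are needed when $m\ge256$ and $n\ge512m^2$ (Theorem 2). Both exponents are optimal up to factors logarithmic in $n$ and $m$ (Theorem 3).

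Two restrictions should be kept in mind. We bound the cost of exact separation, not the cost of reaching a fixed small error rate. And the bound does not apply to generators which are themselves built from the data, except when every weak model reads at most $\lfloor n^{1/3}/64\rfloor$ coordinates. In that case we will see that no number of weak models is enough.

We will first present the main idea on an example. We will then develop the proofs, and finally restate the results in geometric terms.

## 2. An example

Consider a tournament among $2m$ players, of whom $m$ are red and $m$ are blue. A point of the feature space has one bit for each pair of players, recording which of the two won. The points at which a given player wins every game form a box. Two such boxes are disjoint, since the two players have met. Let class 1 be the union of the red boxes and class 2 the union of the blue ones.

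If each box were a class of its own, the problem would be trivial. We would use the single coordinates as weak models and choose the player with the most wins. The difficulty comes entirely from merging the boxes into two classes.

Suppose that a linear combination $p$ of weak models, each reading at most $k$ coordinates, is positive on class 1 and negative on class 2. Among the points of the two classes, choose $z$ where $|p|$ is largest. Say that $z$ is in class 2 and $p(z)=-A$.

Now choose $u$ red players at random and *promote* them: let them beat everyone else, and rank them among themselves by a fixed order. For $u\ge1$ the result is in class 1. The expected value $h(u)$ of $p$ after the promotion is a polynomial in $u$ of degree at most $2k$, and

$$h(0)=-A,\qquad 0<h(u)\le A\quad(1\le u\le m).$$

No polynomial of degree much less than $\sqrt m$ can rise so abruptly (Lemma 1 below). Hence $k$ must be at least of order $\sqrt m$.

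Two things remain to be done. The tournament uses about $k^4$ coordinates, and we want $k^3$. More importantly, we must pass from weak models which read few coordinates to arbitrary subsets of the feature space.

Before doing so, let us place these questions in their historical setting. A union of boxes is a DNF formula. Minsky and Papert [11] found a small DNF formula whose separating polynomials have degree $\Omega(n^{1/3})$. Klivans and Servedio [10] showed that degree $O(n^{1/3}\log m)$ suffices for any union of $m$ boxes. Razborov and Sherstov [14] then proved the lower bound $2^{\Omega(n^{1/3})}$ for arbitrary fixed features, and theirs is the closest earlier result. In their problems all the boxes have a common point, and the second class is the whole complement.

Disjointness is known to help in other respects. Unions of disjoint boxes can be learned in polynomial time with membership and equivalence queries [2]. If the boxes of the two classes cover the entire space, the problem has a decision tree of quasi-polynomial size [6]. The tournament boxes were used in [5] to separate other measures of complexity (see also [4]), and we claim no priority for the bare fact that they require polynomial degree.

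Several of our tools are borrowed. Lemma 1 is a form of the standard dual polynomial for OR (see [17]), and Lemma 2 is the symmetrization of [11]. Applying such an argument repeatedly goes back to Beigel [1]. Moving mass by interpolation at an exponential price appears in [14] and [16]. Lemma 5 is Sherstov's pattern matrix estimate [15], and Lemma 6 uses a theorem of Forster [7].

To our knowledge, the new ingredients are the configuration of Lemma 4 and the step in Lemma 6 which dispenses with labels outside the classes. The arguments of [14] and [3] use labels on nearly all of the space, whereas our classes occupy an exponentially small part of it.

## 3. Mathematical considerations

Throughout, the feature space is $F=\{0,1\}^n$. A *problem* is a pair $(C_1,C_2)$ of disjoint nonempty subsets of $F$, and a *weak model* is any subset $M$ of $F$, with characteristic function $\chi_M$.

DEFINITION. A list $M_1,\dots,M_t$ of weak models *separates* $(C_1,C_2)$ if some function $v_0+\sum_j v_j\chi_{M_j}$, with real coefficients, is positive on $C_1$ and negative on $C_2$.

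The two-class stochastic models of [9] are thresholds of such functions. Since $F$ is finite, it makes no difference how ties are treated.

DEFINITION. A problem is an *$m$-box problem* if each class is a union of $m$ boxes, and these $2m$ boxes are pairwise disjoint and of equal size.

In an $m$-box problem, each box of class 1 captures the fraction $1/m$ of $C_1$ and none of $C_2$. Dually, each point of $C_1$ lies in the fraction $1/m$ of these boxes, and each point of $C_2$ in none. With the classes themselves as training sets, this collection is therefore uniform, with enrichment degree $1/m$, in the exact sense of [9].

We first work in an auxiliary cube $Z=\{0,1\}^N$. Fix a positive integer $k$.

NOTATION. For a signed measure $e$ on $Z$, let $\|e\|=\sum_z|e(z)|$. The unit mass at $z$ is $\delta_z$. We write $e\sim e'$ if $e(M)=e'(M)$ for every box $M$ which fixes at most $k$ coordinates. Equivalently, $e$ and $e'$ give the same integral to every polynomial of degree at most $k$.

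DEFINITION. Given a problem $(C_1,C_2)$ in $Z$, a signed measure is *aligned* if it is nonnegative on $C_1$, nonpositive on $C_2$ and zero elsewhere. The problem is *$k$-entangled* if, for every signed measure $e$ on $Z$, there is an aligned $\sigma$ such that

$$\sigma\sim e\qquad\text{and}\qquad\|\sigma\|\le3\cdot8^k\,\|e\|.$$

The aligned measures form a closed convex cone. Our first goal is to construct entangled box problems, and for this we need two interpolation formulas.

LEMMA 1. *Let $h$ be a positive integer.*

(a) *There are reals $\lambda_u$, $1\le u\le64h^2$, such that $p(0)=\sum_u\lambda_up(u)$ for every polynomial $p$ of degree at most $h$. Their negative parts sum to at most $1/16$, and their positive parts to at most $17/16$.*

(b) *There are reals $\kappa_u$, $h\le u\le2h$, such that $p(0)=\sum_u\kappa_up(u)$ for every such $p$, and $\sum_u|\kappa_u|\le8^h$.*

PROOF. For (a), use Lagrange interpolation at the nodes $1$ and $64j^2$, $1\le j\le h$, and let all other $\lambda_u$ be 0. The coefficient at the node 1 is positive. The coefficient at $64j^2$ has absolute value

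$$\frac1{64j^2-1}\prod_{\substack{1\le l\le h\\ l\ne j}}\frac{l^2}{|l^2-j^2|}
=\frac1{64j^2-1}\cdot\frac{2\,(h!)^2}{(h-j)!\,(h+j)!}\le\frac2{63j^2}.$$

These values sum to at most $\pi^2/189<1/16$. Taking $p=1$ gives $\sum\lambda_u=1$, which bounds the positive parts.

For (b), interpolate at $h,\dots,2h$. For $0\le j\le h$,

$$|\kappa_{h+j}|=\prod_{\substack{0\le l\le h\\ l\ne j}}\frac{h+l}{|l-j|}=\frac h{h+j}\binom{2h}h\binom hj.$$

The sum over $j$ is at most $4^h2^h$. □

LEMMA 2. *Let $G$ be a finite set, and let a point $z^S$ of $Z$ be given for each $S\subseteq G$. Suppose that each coordinate of $z^S$ is determined by the membership in $S$ of at most $r$ fixed elements of $G$. Let $\mu_u$ be the law of $z^S$ when $S$ is a uniformly random subset of size $u$. Then, for each box $M$ fixing at most $k$ coordinates, $\mu_u(M)$ agrees on $0\le u\le|G|$ with a polynomial in $u$ of degree at most $rk$.*

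PROOF. The function $\chi_M(z^S)$ is a multilinear polynomial in at most $rk$ membership indicators. A product of $j$ distinct indicators has expectation $\binom uj/\binom{|G|}j$. □

We can now make the example of Section 2 precise.

LEMMA 3. *If $m\ge256k^2$, the tournament problem with $m$ red and $m$ blue players is a $k$-entangled $m$-box problem, with $N=\binom{2m}2$.*

PROOF. The boxes are disjoint, and each fixes $2m-1$ coordinates.

Let $z\in Z$ and $\tau\in\{1,-1\}$. Let $G$ be the set of red players if $\tau=1$, and of blue players otherwise. Obtain $z^S$ from $z$ by promoting $S\subseteq G$, leaving unchanged the games between players outside $S$. Lemma 2 applies with $r=2$, and $\mu_0=\delta_z$. By Lemma 1(a), with $h=2k$,

$$\tau\delta_z\ \sim\ \tau\sum_u\lambda_u^+\mu_u-\tau\sum_u\lambda_u^-\mu_u. \tag{1}$$

For $u\ge1$, the measure $\mu_u$ is supported on $C_1$ if $\tau=1$ and on $C_2$ if $\tau=-1$. Thus the first term on the right is aligned.

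Apply (1) at each point of a signed measure $e$, taking for $\tau$ the sign of $e(z)$. We obtain

$$e\sim\sigma+e',\qquad\sigma\text{ aligned},\qquad\|\sigma\|\le\tfrac{17}{16}\|e\|,\qquad\|e'\|\le\tfrac1{16}\|e\|. \tag{2}$$

Now repeat with $e'$ in place of $e$, and so on. The remainders tend to 0, and the aligned parts sum to a measure of norm at most $\frac{17}{15}\|e\|$. □

The tournament permits any number of promotions, and this is what makes it expensive. We now give a smaller configuration in which each promotion uses up a resource. Interpolation will let us renew the resource at a price which the promotions more than repay.

Let $L=64k^2$. The coordinates are divided into $2k$ *units*. Unit $i$ consists of two rows $a_{i,1},\dots,a_{i,2L}$ and $b_{i,1},\dots,b_{i,2L}$, together with a row $c_{i,1},\dots,c_{i,3L}$. Thus $N=14kL=896k^3$.

For $1\le i\le2k$ and $1\le g\le2L$, let $B_{i,g}$ be the box defined by the following conditions:

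1. $a_{i,g}=1$, and $a_{i,h}=0$ for all $h<g$.
2. $b_{i,h}=0$ for all $h$.
3. $b_{j,g}=1$ for all $j<i$.
4. $c_{i,h}=0$ for all $h\le2L+2k-g-i$.

(The last condition serves only to make the sizes equal.) Let $C_1$ be the union of the boxes with $g\le L$, and $C_2$ the union of those with $g>L$.

LEMMA 4. *This is a $k$-entangled $m$-box problem, with $m=128k^3$.*

PROOF. Each class has $2kL=128k^3$ boxes, and each box fixes $4L+2k-1$ coordinates. Two boxes with the same $i$ are disjoint by condition 1. If $j<i$, the coordinate $b_{j,g}$ is 1 on $B_{i,g}$ and 0 on every $B_{j,g'}$. So all the boxes are disjoint.

Call a unit *clean* at $z$ if all its coordinates are 0. Let $Z_r$ be the set of points with at least $r$ clean units.

*Promotion.* Let $z\in Z_r$ with $r\ge1$, and let $i$ be its first clean unit. Given $\tau\in\{1,-1\}$, let $G=\{1,\dots,L\}$ if $\tau=1$, and $G=\{L+1,\dots,2L\}$ otherwise. For $S\subseteq G$, obtain $z^S$ from $z$ by setting

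$$a_{i,g}=1\quad\text{and}\quad b_{j,g}=1\qquad\text{for all }g\in S\text{ and }j<i.$$

Then $z^\varnothing=z$, and $z^S\in B_{i,\min S}$ whenever $S$ is nonempty. The units after $i$ are untouched, so $z^S\in Z_{r-1}$.

Each coordinate of $z^S$ depends on at most one element of $G$. Lemma 2 and Lemma 1(a), with $h=k$, therefore give (1) again. It follows that (2) holds for every $e$ supported on $Z_r$, with $e'$ supported on $Z_{r-1}$.

*Renewal.* Let $z$ be any point of $Z$. For a set $S$ of units, obtain $z^S$ from $z$ by setting those units to 0. Lemma 2 and Lemma 1(b), with $h=k$, give

$$\delta_z\sim\sum_{u=k}^{2k}\kappa_u\mu_u,$$

and every $\mu_u$ in this sum is supported on $Z_k$. Hence every signed measure $e$ satisfies $e\sim e_0$ for some $e_0$ supported on $Z_k$ with $\|e_0\|\le8^k\|e\|$.

Now apply one renewal followed by $k$ promotions. For an arbitrary signed measure $e$ we obtain $e\sim\sigma+e'$, where $\sigma$ is aligned and

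$$\|\sigma\|\le\tfrac{17}{15}\,8^k\|e\|,\qquad\|e'\|\le8^k16^{-k}\|e\|\le\tfrac12\|e\|.$$

Repeat this indefinitely on the remainder. The aligned parts sum to a measure equivalent to $e$, of norm at most $\frac{34}{15}8^k\|e\|$. □

We now turn to arbitrary weak models. A single problem cannot defeat them, since one of the weak models might be $C_1$ itself. We therefore hide the relevant coordinates.

NOTATION. Let $n\ge256N$, and label the first $256N$ coordinates of $F$ by pairs $(j,l)$, where $1\le j\le N$ and $1\le l\le256$. A *key* $w$ consists of a choice $l_j\in\{1,\dots,256\}$ and a bit $\varepsilon_j$ for each $j$. It determines the map $\pi_w\colon F\to Z$ given by

$$\pi_w(q)_j=q_{j,l_j}+\varepsilon_j\pmod 2.$$

Given a problem $(C_1,C_2)$ in $Z$, let $C_i^w=\pi_w^{-1}(C_i)$. Expectations over $q$ and $w$, and the corresponding norms $\|\cdot\|_2$, refer to independent uniform distributions.

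If $(C_1,C_2)$ is an $m$-box problem, then so is every $(C_1^w,C_2^w)$.

LEMMA 5. *Let $\psi$ be a signed measure on $Z$ with $\psi\sim0$. For a real function $\beta$ on $F$, put*

$$(T_\psi\beta)(w)=\sum_z\psi(z)\,E[\beta(q)\mid\pi_w(q)=z].$$

*Then $\|T_\psi\beta\|_2\le16^{-k-1}\|\psi\|\,\|\beta\|_2$.*

PROOF. For a set $R$ of coordinates, let $\phi_R(q)=(-1)^{\sum_{r\in R}q_r}$, and write $\beta=\sum_R\hat\beta(R)\phi_R$. For $S\subseteq\{1,\dots,N\}$, let $w(S)=\{(j,l_j):j\in S\}$.

The conditional expectation of $\phi_R$ vanishes unless $R=w(S)$ for some $S$. In that case it equals $\phi_S(z)\phi_S(\varepsilon)$. Hence

$$(T_\psi\beta)(w)=\sum_S\hat\beta(w(S))\,\phi_S(\varepsilon)\sum_z\psi(z)\phi_S(z).$$

The inner sum vanishes for $|S|\le k$, and is always at most $\|\psi\|$ in absolute value. Square and average, first over $\varepsilon$ and then over the $l_j$. A given set $R$ is of the form $w(S)$ with probability at most $256^{-|R|}$. Thus

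$$\|T_\psi\beta\|_2^2\le\|\psi\|^2\,256^{-k-1}\sum_R\hat\beta(R)^2,$$

and the last sum is $\|\beta\|_2^2$. □

We will use the following theorem of Forster [7]. *Suppose that a finite set of at least $d$ vectors in $\mathbb R^d$ has the property that any $d$ of them are linearly independent. Then there is an invertible matrix $A$ such that the unit vectors $\xi=Ax/|Ax|$, with $x$ uniform in the set, satisfy $E[\xi\xi^{\mathsf T}]=I/d$.*

LEMMA 6. *Let $(C_1,C_2)$ be $k$-entangled, and let $\Phi\colon F\to\mathbb R^d$ be any map. Call a key $w$ solved if some linear function of $\Phi$ is positive on $C_1^w$ and negative on $C_2^w$. Then the fraction $\rho$ of solved keys is at most $d^2\,4^{-k-1}$.*

PROOF. We may assume that $d<2^{k+1}$. We also have $N>k$, for otherwise $\sim$ would be equality, and $\delta_z$ and $-\delta_z$ cannot both be aligned. Thus $d\le|F|$.

Choose a separating vector for each solved key. These satisfy finitely many strict inequalities, so we may perturb the vectors $\Phi(q)$ into general position. Apply Forster's theorem, apply the inverse transpose of $A$ to the separating vectors, and normalize. We obtain unit vectors $\xi(q)$ with $E[\xi\xi^{\mathsf T}]=I/d$, and a unit vector $v(w)$ for each solved key. Put $v(w)=0$ for the other keys, and let

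$$P(w,q)=\langle v(w),\xi(q)\rangle.$$

Then $P(w,\cdot)$ is nonnegative on $C_1^w$ and nonpositive on $C_2^w$, and

$$E[P^2]=\rho/d. \tag{3}$$

We know nothing about the sign of $P$ outside the classes. Nevertheless, we will show that $P$ is almost orthogonal to every product function.

Let $U$ be the uniform distribution on $Z$, and let $\tau\in\{1,-1\}$. By entanglement there is an aligned $\sigma\sim\tau U$ with $\|\sigma\|\le3\cdot8^k$. Put $\psi=\sigma-\tau U$. Then $\psi\sim0$ and $\|\psi\|\le4\cdot8^k$. By Lemma 5, the operator $T_\psi$ has norm at most $\eta=2^{-k-2}$.

Let $\alpha(w)$ and $\beta(q)$ be nonnegative functions, and write $v_l$ and $\xi_l$ for the components of $v$ and $\xi$. We have

$$\sum_{l=1}^dE\bigl[\alpha v_l\,T_\psi(\beta\xi_l)\bigr]
=E\Bigl[\alpha(w)\sum_z\psi(z)\,E[\beta(q)P(w,q)\mid\pi_w(q)=z]\Bigr]\ \ge\ -\tau\,E[\alpha\beta P].$$

Indeed, the contribution of $\sigma$ is nonnegative because $\sigma$ is aligned. The contribution of $-\tau U$ is exactly the right side, because $\pi_w(q)$ is uniform for each $w$.

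Since $|v|\le1$ and $|\xi|=1$, the Cauchy–Schwarz inequality bounds the left side by

$$\eta\sum_l\|\alpha v_l\|_2\|\beta\xi_l\|_2\le\eta\,\|\alpha\|_2\|\beta\|_2.$$

Using both values of $\tau$, we get $|E[\alpha\beta P]|\le\eta\|\alpha\|_2\|\beta\|_2$.

If $\alpha$ and $\beta$ have arbitrary signs, split each into its positive and negative parts. Since $\|\alpha^+\|_2+\|\alpha^-\|_2\le\sqrt2\,\|\alpha\|_2$, and likewise for $\beta$,

$$|E[\alpha\beta P]|\le2\eta\,\|\alpha\|_2\|\beta\|_2.$$

Finally, $P$ is itself a sum of product functions. Therefore

$$E[P^2]=\sum_lE[v_l\xi_lP]\le2\eta\sum_l\|v_l\|_2\|\xi_l\|_2\le2\eta\sqrt\rho.$$

Comparison with (3) gives $\rho\le4\eta^2d^2=d^2\,4^{-k-1}$. □

We are now in a position to prove our main result.

THEOREM 1. *Let $n\ge2^{18}$, $k=\lfloor n^{1/3}/64\rfloor$ and $m=128k^3$, so that $m\le n$. There is a family of $m$-box problems in $\{0,1\}^n$ with the following properties.*

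(a) *No problem in the family is separated by any list of weak models each of which depends on at most $k$ coordinates.*

(b) *Let $(M_1,\dots,M_t)$, $t\ge1$, be a random list of subsets of $\{0,1\}^n$, with any joint law which does not depend on the problem. Then there is a problem in the family which the list separates with probability at most $t^2\,4^{-k}$.*

PROOF. Take the problem of Lemma 4. Since $256\cdot896k^3\le(64k)^3\le n$, we may form the family of all $(C_1^w,C_2^w)$.

For (a), such a list would give a separating polynomial of degree at most $k$ on $F$. Fixing the coordinates not selected by $w$, we obtain a polynomial $p$ of degree at most $k$ on $Z$ which is positive on $C_1$ and negative on $C_2$. Choose $z\in C_1$ and an aligned $\sigma\sim-\delta_z$. Then $-p(z)=\int p\,d\sigma\ge0$, a contradiction.

For (b), fix the list and apply Lemma 6 to $\Phi=(1,\chi_{M_1},\dots,\chi_{M_t})$. The fraction of solved keys is at most $(t+1)^24^{-k-1}\le t^24^{-k}$. Averaging over the list, we see that some key is solved with at most this probability. □

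THEOREM 2. *Let $m\ge256$, $n\ge512m^2$ and $k=\lfloor\sqrt m/16\rfloor$. There is a family of $m$-box problems in $\{0,1\}^n$ with properties* (a) *and* (b) *of Theorem 1.*

PROOF. Use Lemma 3 in place of Lemma 4, noting that $256\binom{2m}2\le n$. □

We have made no attempt to optimize the constants. The powers $n^{1/3}$ and $\sqrt m$, however, cannot be increased.

THEOREM 3. *For $n,m\ge2$, there is a single list of at most $(n+1)^D$ boxes, where*

$$D=O\bigl(\min\{n^{1/3},\sqrt m\}\log m\bigr),$$

*which separates every $m$-box problem in $\{0,1\}^n$.*

PROOF. A monomial is the characteristic function of a box, and there are at most $(n+1)^D$ monomials of degree at most $D$. So it suffices to bound the degree of a separating polynomial.

Klivans and Servedio [10] proved that any union of $m$ boxes is separated from its complement by a polynomial of degree $O(n^{1/3}\log m)$. This gives the first bound.

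For the second, let $s=2m$. For each pair of boxes, choose a coordinate which they fix to opposite values. For a box $B$, let $u_B(q)$ count the pairs containing $B$ at whose chosen coordinate $q$ disagrees with $B$. This function has degree 1. It is 0 on $B$, and lies between 1 and $s-1$ on every other box.

Let $\mathcal T_D$ be the Chebyshev polynomial of degree $D$, and put

$$p_B=\mathcal T_D\Bigl(\frac{s-u_B}{s-1}\Bigr).$$

On the other boxes, $|p_B|\le1$. On $B$, we have $p_B\ge\frac12\bigl(1+\sqrt{2/(s-1)}\bigr)^D$, which is at least $s$ for some $D=O(\sqrt s\log s)$. The sum of the $p_B$ over the boxes of class 1, minus the sum over those of class 2, then separates the classes. □

## 4. A geometric interpretation

Section 5 of [9] views a sample of weak models as an embedding of the feature space in a Euclidean space, in which the classes are to be divided by a hyperplane. Lemma 6 applies to every such embedding, including those with arbitrary real coordinates. It therefore also covers random features and kernels of finite rank, provided that they are chosen independently of the problem.

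To put this in the usual terms, the *sign rank* of a family of subsets of $F$ is the least $d$ for which a single map of $F$ into $\mathbb R^d$ allows each subset to be strictly separated from its complement by a hyperplane through the origin. Taking $\rho=1$ in Lemma 6 shows that the sets $C_1^w$ of Theorem 1 have sign rank at least $2^{k+1}$. Together with the degree bound of [10], this gives the following.

COROLLARY 1. *The family of all unions of at most $n$ pairwise disjoint boxes in $\{0,1\}^n$ has sign rank at least $2^{\Omega(n^{1/3})}$ and at most $2^{O(n^{1/3}\log^2n)}$.*

Thus, up to logarithmic factors in the exponent, disjoint boxes require as many dimensions as overlapping ones.

There is also a consequence for communication complexity (see [8] for the classes involved). Suppose that one party holds $w$, another holds $q$, and they must decide whether $q\in C_1^w$. By Paturi and Simon [13], the unbounded-error cost of a problem is the logarithm of its sign rank, up to an additive constant. Here that cost is $\Omega(n^{1/3})$, so the problem is not in $\mathrm{UPP}^{cc}$.

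The class $\mathrm S_2\mathrm P^{cc}$ of symmetric alternation is defined as follows. Two opposing advocates simultaneously announce witnesses, and the parties then run a deterministic protocol. The witnesses and the protocol must have polylogarithmic length, and whichever advocate is right must have a witness which wins against every witness of the other.

COROLLARY 2. *Membership of $q$ in $C_1^w$, for the family of Theorem 1, is a total communication problem which lies in $\mathrm S_2\mathrm P^{cc}$ but not in $\mathrm{UPP}^{cc}$.*

PROOF. Let $z=\pi_w(q)$. The parties can read any coordinate of $z$ with a constant number of bits. For each pair of boxes of $C_1$, choose in advance a coordinate which they fix to opposite values. Say that one box *beats* the other if $z$ agrees with it there.

The first advocate names a box $B$ of $C_1$. The second names a set $D$ of at most $1+\log_2m$ boxes of $C_1$, and one coordinate for each. The parties read these coordinates, together with the chosen coordinates of the pairs $\{B,B'\}$ for $B'\in D\setminus\{B\}$. They accept if nothing they have read contradicts $z\in B$.

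If $z\in C_1$, the first advocate wins by naming the box which contains $z$.

Suppose that $z\notin C_1$. In any set of boxes, some box beats at least half of the others. Put such a box into $D$, discard it and those it beats, and repeat. After at most $1+\log_2m$ steps, every box is in $D$ or is beaten by a member of $D$. The second advocate names $D$ and, for each of its members, a coordinate at which $z$ violates it. This defeats every $B$.

The total length is $O(\log^2n)$. □

Earlier separations from $\mathrm{UPP}^{cc}$ were known for the second level of the polynomial hierarchy [14] and for partial problems with statistical zero-knowledge proofs [3].

Let us close by noting what these results do not say. They do not show that box problems are hard for every learning method. Indeed, methods which adapt to the data can beat sign-rank bounds [12]. They show that the existence of a small, exactly uniform, enriched collection does not ensure that the classes can be separated exactly by a sample of feasible size drawn in advance. Whether a comparable bound holds when a constant error rate is tolerated is a question which we leave open.
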